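# Convergence and tracking bounds for the multidimensional Urnings algorithm

Claude

*Autonomous unpublished manuscript*

The multidimensional Urnings algorithm (Bolsinova, Brinkhuis, Hofman, & Maris, 2022) produces ratings with a known invariant distribution. Invariance describes ratings that already have this distribution, in a system in which nobody learns. In this paper we bound, at every timepoint and from any start, the Kullback–Leibler divergence between the joint distribution of all ratings and the invariant distribution belonging to the current abilities and difficulties. We assume that the parameters follow a bounded deterministic path, that the item weights are bounded, and that the urns satisfy explicit capacity conditions. Within-item multidimensionality and corrected adaptive item selection are allowed, and the constants do not otherwise depend on the size of the system. The rate in the bound is an eigenvalue of the design multiplied by the share of the design carried by single-dimension items of weight one. It is optimal up to a constant when this share is bounded below and the selection probabilities stay within a constant factor of a fixed design. We also bound the average coverage error of binomial confidence intervals, and show that neither the share nor the capacity conditions can simply be omitted.

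## 1. Introduction

An adaptive learning system has to measure abilities while it is changing them. Rating systems suit this task because they process one response at a time and need no model of learning. If ratings are to support statistical inference, however, their distribution has to be known at the moment they are used.

For the Elo system (Elo, 1978) a mathematical theory has recently begun to develop. Olesker-Taylor and Zanetti (2024) bound the error of time-averaged ratings in terms of the spectral gap of the comparison graph. Cortez and Tossounian (2024) study convergence to a stationary distribution, and Zanetti (2026) shows that the ratings follow slowly evolving skills. These results are unidimensional, and they do not supply an explicit distribution for the ratings.

The Urnings algorithm (Bolsinova, Maris, Hofman, van der Maas, & Brinkhuis, 2022) was designed to supply one. Its ratings are numbers of green balls in urns, and their invariant distribution is a conditioned product of binomials. Bolsinova, Brinkhuis, *et al.* (2022) extended the algorithm to items that measure several abilities. Their Theorem 1 shows that one update of a learner and an item preserves such a distribution when the parameters are fixed. They examined the whole system, and its behaviour under changing abilities, in simulations. We know of no published rate of convergence for either version of the algorithm, and of no bound on its distribution under changing parameters.

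The closest probabilistic work concerns exclusion processes, in which particles move one at a time along the edges of a graph. Without an external field, the spectral gap equals that of a single particle (Caputo, Liggett, & Richthammer, 2010), and the process can be compared with that on the complete graph (Alon & Kozma, 2020; Hermon, Kozma, & Salez, 2026). Spectral gaps in a bounded field are known for the complete graph and for lattice boxes (Caputo, 2008; Quastel, 2006). The Urnings chain is of this type when each item has weight one on a single dimension. Within-item multidimensionality leads outside this class: one response moves several balls at once, the conserved totals of the dimensions are coupled, and the chain can be reducible even if every learner can receive every item.

In this paper, we strengthen invariance to an inequality that holds at all times, for the whole system and for changing parameters. It requires bounded parameters and weights, and capacity conditions on the urns. We state the inequality, derive its consequences for confidence intervals, establish when it is sharp, and work out three examples. The proofs are in the appendices.

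## 2. Methods

### 2.1. Multidimensional Urnings algorithm

We first restate the algorithm of Bolsinova, Brinkhuis, *et al.* (2022) in vector form. There are $I$ learners, $J$ items and $M$ dimensions. Item $j$ has non-negative integer weights $w_{jm}$ with sum $W_j\ge1$. Learner $i$ has an urn $(i,m)$ in each dimension, and item $j$ has one urn. Urn $x$ holds $n_x$ balls, of which $r_x$ are green and the rest red, and $N=\sum_x n_x$.

The vector $\vartheta$ has the ability $\theta_{im}$ in position $(i,m)$ and the difficulty $\delta_j$ in position $j$. The vector $v_{ij}$ has $w_{jm}$ in position $(i,m)$ for each $m$, $-W_j$ in position $j$, and zeros elsewhere. Given the past, learner $i$ answers item $j$ correctly with probability

$$p_{ij}=\frac{\exp(v_{ij}\cdot\vartheta)}{1+\exp(v_{ij}\cdot\vartheta)}. \tag{1}$$

Let $z_m$ have 1 in every position $(i,m)$, $w_{jm}/W_j$ in every position $j$, and zeros elsewhere. We call linear combinations of $z_1,\dots,z_M$ *shifts*. Since $v_{ij}\cdot z_m=0$, adding a shift to $\vartheta$ does not change the model. The state space $\Omega$ consists of the urnings $r$ for which each $r_j$ is divisible by $W_j$ and the totals have prescribed values,

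$$z_m\cdot r=r_{+m},\qquad m=1,\dots,M. \tag{2}$$

Let $\nu_\vartheta$ be the product of the binomial distributions with sizes $n_x$ and logits $\vartheta_x$, with the item factors conditioned on divisibility. Put $h(r)=\prod_x\binom{n_x}{r_x}$ and

$$\mu_\vartheta(r)=\nu_\vartheta(r\mid\Omega)\propto h(r)\exp(\vartheta\cdot r),\qquad r\in\Omega. \tag{3}$$

This distribution is also unchanged by shifts.

In state $r$ the pair $(i,j)$ is selected with probability $S_{ij}(r)$. Put $r'=r+v_{ij}$ after a correct response and $r'=r-v_{ij}$ after an incorrect one. The algorithm adds balls that match the response. It then removes $w_{jm}$ balls from each urn of the learner, all of one colour, and $W_j$ balls of the other colour from the urn of the item. After a correct response, the numbers of draws that lead to $r$ and to $r'$ are

$$\binom{n_j+W_j-r_j}{W_j}\prod_m\binom{r_{im}+w_{jm}}{w_{jm}}\quad\text{and}\quad\binom{r_j}{W_j}\prod_m\binom{n_{im}-r_{im}}{w_{jm}}.$$

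These are in the ratio $h(r):h(r')$, and the same ratio arises after an incorrect response. With the correction for adaptive selection, the state therefore becomes $r'$ with probability

$$\frac{h(r')}{h(r)+h(r')}\,\min\left(1,\frac{S_{ij}(r')}{S_{ij}(r)}\right), \tag{4}$$

which is zero if $r'\notin\Omega$. Otherwise the state remains $r$.

Write $P=P_\vartheta$ for the transition matrix and $\mu=\mu_\vartheta$. For $r'=r+v_{ij}\in\Omega$, equations (1), (3) and (4) give

$$\mu(r)P(r,r')=\min\{S_{ij}(r),S_{ij}(r')\}\left(\frac1{p_{ij}\mu(r)}+\frac1{(1-p_{ij})\mu(r')}\right)^{-1}=\mu(r')P(r',r). \tag{5}$$

Hence $\mu$ is invariant. For one learner and one item this is the theorem of Bolsinova, Brinkhuis, *et al.* (2022).

### 2.2. Assumptions and design constants

We call an item *simple* if $W_j=1$ and *composite* otherwise. Let $\mathcal C$ be the set of composite items and $\mathcal C_m$ the set of those with $w_{jm}>0$. The *pool* $\mathcal P_m$ consists of the learners' urns and the simple items' urns in dimension $m$. It holds $N_m$ balls.

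The $t$th response is generated with parameter $\vartheta_t$, where $\vartheta_0,\vartheta_1,\dots$ is a deterministic sequence. We make the following assumptions for some $B$, $W$ and $\varepsilon>0$.

**Assumption 1.** All coordinates of all $\vartheta_t$ lie in $[-B,B]$.

**Assumption 2.** Every urn has at least two balls. For all $i$, $j$ and $m$, we have $W_j\le W$ and $w_{jm}\le n_{im}$, and $W_j$ divides $n_j$.

**Assumption 3.** For every $m$,

$$\varepsilon N_m+\sum_{j\in\mathcal C}\frac{w_{jm}}{W_j}n_j\le r_{+m}\le(1-\varepsilon)N_m,\qquad \sum_{j\in\mathcal C}n_j\le\frac{N_m}{\varepsilon}. \tag{6}$$

The first condition in (6) says that the composite items cannot come close to exhausting either colour in a pool. Throughout, $c$ and $C$ denote positive constants that depend only on $B$, $W$ and $\varepsilon$ and may change from line to line.

Fix numbers $q_{ij}$ with $0\le q_{ij}\le S_{ij}(r)$ for all $r\in\Omega$. Without adaptive selection one can take $q_{ij}=S_{ij}$. Any of the $q_{ij}$ may be zero. Define

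$$|u|^2=\sum_x n_xu_x^2,\qquad \|u\|=\min_{\text{shifts }z}|u-z|,$$

$$\mathcal I(u)=\sum_{i,j}q_{ij}(v_{ij}\cdot u)^2,\qquad \lambda=\min_{\|u\|=1}\mathcal I(u). \tag{7}$$

Apart from the factors $p_{ij}(1-p_{ij})$, the form $\mathcal I$ is the Fisher information of one response under the design $q$. Thus $\lambda$ is the information per ball in the least informative direction.

For $y\in\mathbb R^I$ let $Q_j(y)=\min_{a\in\mathbb R}\sum_iq_{ij}(y_i-a)^2$, which measures how strongly item $j$ links the learners. The *share of simple items* is the largest $\beta\in[0,1]$ such that

$$\sum_{j\text{ simple},\ w_{jm}=1}Q_j(y)\ \ge\ \beta\sum_{j:\ w_{jm}>0}Q_j(y)\qquad\text{for all }m\text{ and }y. \tag{8}$$

If all items are simple, then $\beta=1$. Neither $\lambda$ nor $\beta$ involves the unknown parameters.

### 2.3. Convergence under changing abilities

Let $R_t$ be the urnings after $t$ responses, and let $H_t=\mathrm{KL}(\text{law of }R_t\,\|\,\mu_{\vartheta_t})$. Theorem 1 is our main result (see Appendix A for the proof).

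**Theorem 1.** *Under Assumptions 1–3, for every distribution of $R_0$ on $\Omega$ and every $t\ge0$,*

$$\sqrt{H_t}\ \le\ e^{-c\beta\lambda t}\sqrt{H_0}+C\sum_{\tau=1}^t e^{-c\beta\lambda(t-\tau)}\,\|\vartheta_\tau-\vartheta_{\tau-1}\|. \tag{9}$$

Invariance corresponds to the case in which both terms on the right vanish. The first term describes the cold start. Every state has $\mu_{\vartheta_0}$-probability at least $(1+e^B)^{-N}$, so $H_0\le CN$. If the parameters are fixed and $\beta\lambda>0$, the invariant distribution is therefore unique. By Pinsker's inequality it is reached within total variation distance $\xi\in(0,1)$ after $C(\beta\lambda)^{-1}\log(N/\xi)$ responses.

The second term describes the lag behind a moving target. No growth model or smoothness is required, so gradual learning, sudden insight and item drift are all covered.

### 2.4. Confidence intervals for individual abilities

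In applications a single urning is treated as binomial. To assess this practice we have to fix the origin of the scale. Let $\vartheta_t^\circ$ be the unique shift of $\vartheta_t$ for which the expected totals under $\nu_{\vartheta_t^\circ}$ equal the $r_{+m}$. Let $\pi_{t,im}$ be the inverse logit of its coordinate $(i,m)$. The existence of $\vartheta_t^\circ$ and the next theorem are proved in Appendix B.

**Theorem 2.** *Under Assumptions 1–3, for every $t\ge0$,*

$$\sum_{i,m}\mathrm{KL}\big(\text{law of }R_{t,im}\,\big\|\,\mathrm{Binomial}(n_{im},\pi_{t,im})\big)\le H_t+CM\log N. \tag{10}$$

Consider any confidence interval for $\pi_{t,im}$ computed from $R_{t,im}$. Its coverage error is the absolute difference between its actual coverage and its coverage under the binomial distribution. By the inequalities of Pinsker and Jensen, the average of this error over learners and dimensions is at most

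$$\sqrt{\frac{H_t+CM\log N}{2IM}}. \tag{11}$$

In a large system it thus suffices that $H_t$ is small relative to the number of abilities.

### 2.5. Evaluating sharpness of the bound

Theorem 3 gives a converse to each term of (9) (see Appendix C for the proof). The spectral gap of $P_\vartheta$ is one minus its second largest eigenvalue.

**Theorem 3.** *Let $\vartheta$ have coordinates in $[-B,B]$, let Assumptions 2 and 3 hold, and suppose that $q_{ij}\le S_{ij}(r)\le\kappa q_{ij}$ for all $i$, $j$ and $r$.*

*(a) The spectral gap of $P_\vartheta$ lies between $c\beta\lambda$ and $C\kappa\lambda$.*

*(b) Let $u$ attain the minimum in (7), let $\vartheta_t=\vartheta+t\xi u$, and let $R_0\sim\mu_\vartheta$. Then, whenever $\kappa\lambda t\le c$,*

$$\lim_{\xi\to0}\frac{\sqrt{H_t}}{|\xi|}\ge ct.$$

When $\kappa$ and $1/\beta$ are bounded, the rate in Theorem 1 therefore has the correct order in every such design. So does the largest lag, of order $|\xi|/\lambda$, that (9) allows under a slow drift of size $|\xi|$ per response.

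## 3. Examples

### 3.1. Random item selection

Suppose that Assumptions 1–3 hold and $S_{ij}=q_{ij}=1/(IJ)$. Let the learners' urns have size $n$ and the items' urns size at most $2nI/J$. For each dimension, let at least a fraction $\alpha$ of all items be simple items of that dimension. Then $\beta\ge\alpha$. After shifting $u$ so that $\sum_iu_{im}=0$ for every $m$, we have

$$\mathcal I(u)\ge\frac\alpha I\sum_{i,m}u_{im}^2+\frac1J\sum_ju_j^2,$$

so $\lambda\ge\alpha/(2nI)$. The cold start is thus over after $C\alpha^{-2}n\log N$ responses per learner.

Now let each parameter change by at most $\Delta/I$ per response, that is, by at most $\Delta$ in the time in which a learner gives one response on average. By (9) and (11), the long-run average coverage error is at most

$$C\left(\alpha^{-2}n^{3/2}\Delta+\sqrt{\frac{\log N}{I}}\right).$$

For fixed $\alpha$ and many learners, urn sizes much smaller than $\Delta^{-2/3}$ keep the intervals valid on average.

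The weights and urn sizes in the first simulation of Bolsinova, Brinkhuis, *et al.* (2022) fit this description with $\alpha=1/25$. They give $N_m=104{,}080$, and the two sums in (6) equal $29{,}920$ and $89{,}760$. If each total is half of its maximum, so that $r_{+m}=67{,}000$, then Assumption 3 holds with $\varepsilon=1/3$.

### 3.2. Rarely used simple items

The factor $\beta$ cannot be removed. Take $M=1$, $I\ge2$, one item of weight 1 and one of weight 2. Let all urns have size 2, and let $\vartheta=0$ and $r_{+1}=I+2$. The assumptions hold with $\varepsilon=1/3$. Select the learner uniformly and the simple item with probability $\alpha\in[1/I,1/2]$. Then $\beta=\alpha$. If $\sum_iu_{i1}=0$, then $\mathcal I(u)\ge I^{-1}\sum_xu_x^2$, so $\lambda\ge1/(2I)$.

The first learner's urning equals 1 with probability $I(I+2)/\{(I+1)(2I+1)\}\in[1/2,2/3]$. The indicator of this event therefore has variance at least $2/9$. It changes only when this learner answers the simple item, which has probability $\alpha/I$. Hence the spectral gap is at most $9\alpha/(2I)\le9\beta\lambda$.

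### 3.3. Exhausted pools

Assumption 3 cannot be omitted either. Take $M=2$ and four uniformly selected items with weights $(1,0)$, $(0,1)$, $(1,2)$ and $(2,1)$, so that $\beta\lambda>0$. Let the first pool be entirely red and the second entirely green. Give each composite item six balls, three of them green. No move is possible from this state.

However, $\Omega$ also contains states in which the two composite urnings are 6 and 0, the first pool has one green ball, and the second has one red ball. The totals then do not determine the invariant distribution, and (9) fails.

## 4. Discussion

In this paper we extended the invariance theorem for multidimensional Urnings to a bound that holds, under Assumptions 1–3, from any start and while the parameters change. The bound separates the effects of the cold start and of development. Both are governed by one rate, which can be computed from the design and the urn sizes.

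Several limitations remain. The constants have not been optimized and grow quickly with $B$, $W$ and $1/\varepsilon$, so the results give orders of magnitude and not usable numerical corrections. The parameter path may not depend on the realized responses. The bound (11) concerns average coverage, on a scale whose origin is set by the totals. We have not analysed the queued updates that Bolsinova, Brinkhuis, *et al.* (2022) propose for keeping a different reference point. Finally, when $\beta$ is small, Theorem 3 leaves a range of possible rates. Section 3.2 shows that the lower end occurs, but we do not determine the rate for every such design.

## Appendix A: Proof of Theorem 1

Until the end of Section A.6 the parameter $\vartheta$ is fixed. Expectations refer to $\mu$ unless stated otherwise, and $\mathrm{Ent}(F)=E(F\log F)-EF\log EF$. For a non-negative function $f$ on $\Omega$ define

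$$\mathcal E(f)=\tfrac12\sum_{r,r'}\mu(r)P(r,r')\{f(r')-f(r)\}^2,$$

$$\mathcal G_{ij}=\sum_r\min\{\mu(r),\mu(r+v_{ij})\}\{f(r+v_{ij})-f(r)\}^2.$$

Since $c\le p_{ij}\le1-c$, equation (5) gives

$$\mathcal E(f)\ge c\sum_{i,j}q_{ij}\mathcal G_{ij}. \tag{12}$$

The main task is to prove the logarithmic Sobolev inequality

$$c\beta\lambda\,\mathrm{Ent}(f^2)\le\mathcal E(f). \tag{13}$$

We first bound the entropy using moves that may involve any balls of a pool (Sections A.1–A.3). We then compare these moves with those of the algorithm (Sections A.4 and A.5).

We use the chain rule for entropy, its tensorization over independent variables, and the entropy inequality $E_QF\le\mathrm{KL}(Q\|\mu)+\log Ee^F$ (see Ledoux, 2001, Chapter 5). We also use the two-point inequality of Diaconis and Saloff-Coste (1996). Under a Bernoulli($p$) distribution,

$$\mathrm{Ent}(g^2)\le\frac{\operatorname{logit}p}{2p-1}\,p(1-p)(g_1-g_0)^2\le(2+|\operatorname{logit}p|)\,p(1-p)(g_1-g_0)^2. \tag{14}$$

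### A.1. The pools

Label the balls in the pools and, given the urnings, assign the colours uniformly within each urn. Let $\eta_b=1$ if ball $b$ is green and $\eta_b=0$ otherwise, and let $\vartheta_b$ be the parameter of its urn. For $j\in\mathcal C$ put $s_j=r_j/W_j$, and let $\nu_j$ be its distribution under $\nu_\vartheta$. We regard $f$ and $\mu$ as functions of $(\eta,s)$.

Given $s$, the pools are independent. The colours in pool $m$ are then independent Bernoulli variables with logits $\vartheta_b$, conditioned on having sum

$$k_m(s)=r_{+m}-\sum_{j\in\mathcal C}w_{jm}s_j.$$

By Assumption 3, every $s\in\prod_j\{0,\dots,n_j/W_j\}$ is possible and satisfies $\varepsilon N_m\le k_m(s)\le(1-\varepsilon)N_m$. The distribution of $s$ is

$$\bar\mu(s)\propto\prod_{j\in\mathcal C}\nu_j(s_j)\prod_me^{-V_m(k_m(s))},\qquad e^{-V_m(k)}=\sum_{|G|=k}\ \prod_{b\in G}e^{\vartheta_b}, \tag{15}$$

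where $G$ ranges over sets of balls in pool $m$.

Exchanging the colours of two balls $a$ and $b$ of one pool changes probabilities by a factor of at most $e^{2B}$. Let $\nabla_{ab}f$ be the resulting change in $f$, and let $D_{ab}=E(\nabla_{ab}f)^2$. This depends only on the urns $x$ and $y$ that contain the balls, so we also write $D_{xy}$. Note that $D_{xx}=0$.

The coupling in the first lemma is that of Broman, van de Brug, Kager, and Meester (2011, Lemma 2.2), with the colours interchanged.

**Lemma 1.** *Let a set of balls have independent colours with logits in $[-B,B]$, and let $\mu_k$ be the distribution of the set of green balls given that its size is $k$. For $k\ge1$, one ball can be removed from $G\sim\mu_k$ so that the remainder has distribution $\mu_{k-1}$ and, given $G$, each ball is removed with probability at most $e^{2B}/k$.*

*Proof.* Draw $G'\sim\mu_{k-1}$ independently and remove a uniformly chosen ball of $G\setminus G'$. Condition on $G\cap G'$ and on the symmetric difference of $G$ and $G'$, of size $2\ell+1$ say. Then $G\setminus G'$ is a uniform $(\ell+1)$-subset of the symmetric difference, and $G'\setminus G$ is a uniform $\ell$-subset. The remainder is therefore distributed as $G'$.

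Given $G$, ball $a\in G$ is removed with probability $\sum_{G'\not\ni a}\mu_{k-1}(G')/|G\setminus G'|$. Exchanging $a$ and $b\in G$ in $G'$ shows that this is at most $e^{2B}$ times the corresponding probability for $b$. Averaging over $b$ gives the bound. ∎

It follows that, for integers $k$ with $\varepsilon N_m\le k\le(1-\varepsilon)N_m$,

$$|V_m(k\pm1)-V_m(k)|\le C,\qquad 0\le V_m(k+1)-2V_m(k)+V_m(k-1)\le\frac C{N_m}. \tag{16}$$

To see this, note that $y_k=(k+1)e^{V_m(k)-V_m(k+1)}$ is the expected sum of $e^{\vartheta_b}$ over the red balls when $k$ balls are green. It lies within a factor $e^B$ of $N_m-k$, which gives the first bound. Lemma 1 gives $0\le y_{k-1}-y_k\le e^B$. The second difference equals $\log\{(k+1)y_{k-1}/(ky_k)\}$, which gives the second bound.

The next proof uses the martingale method (see Lee & Yau, 1998).

**Lemma 2.** $\displaystyle E\,\mathrm{Ent}(f^2\mid s)\le C\sum_m\sum_{x,y\in\mathcal P_m}\frac{n_xn_y}{N_m}D_{xy}.$

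*Proof.* By tensorization it suffices to treat one pool, with $s$ and the other pools fixed. Put $k=k_m(s)$. Reveal the colours in a fixed order, so that the chain rule expresses the entropy as a sum of expected two-point entropies.

Consider the stage at which the set $U$ of unrevealed balls has $d$ elements, $\ell$ of them green, and $a$ is the next ball. The term vanishes unless $0<\ell<d$. Let $p$ be the conditional probability that $a$ is green. By exchanging colours, $p$ and $1-p$ lie within a factor $e^{2B}$ of $\ell/d$ and $(d-\ell)/d$, respectively. Hence $2+|\operatorname{logit}p|\le C\{d/\ell+d/(d-\ell)\}$.

Let $g_0^2$ and $g_1^2$ be the conditional means of $f^2$ when $a$ is red and when it is green. Lemma 1, applied to $U\setminus\{a\}$, couples the two conditional distributions by a single exchange. Minkowski's inequality then gives

$$(1-p)(g_1-g_0)^2\le\frac{e^{2B}}{\ell}\sum_{b\in U}E\{(1-\eta_a)\eta_b(\nabla_{ab}f)^2\mid\text{revealed colours}\}.$$

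By (14), the stage contributes at most

$$C\sum_{b\in U}E\left\{\Big(\frac1\ell+\frac1{d-\ell}\Big)(\nabla_{ab}f)^2;\ \eta_a=0,\ \eta_b=1\right\}.$$

Now average over all orders. Fix $d\ge2$, two balls $a$ and $b$, and a configuration with $\eta_a=0$ and $\eta_b=1$. The event that $a$ is next and $b\in U$ has probability $(d-1)/\{N_m(N_m-1)\}$. Given this event, the mean of $1/\ell$ is

$$\binom{N_m-2}{d-2}^{-1}\sum_{\ell\ge1}\frac1\ell\binom{k-1}{\ell-1}\binom{N_m-k-1}{d-1-\ell}\le\frac{N_m-1}{k(d-1)},$$

by $\ell^{-1}\binom{k-1}{\ell-1}=k^{-1}\binom k\ell$ and Vandermonde's identity. The same bound holds for $1/(d-\ell)$ with $N_m-k$ in place of $k$. Each stage thus contributes at most $CN_m^{-2}\sum_{a,b}D_{ab}$, and there are $N_m$ stages. ∎

### A.2. The composite items

Let $e_j$ be the $j$th unit vector, and put $\bar\mu_j(s)=\min\{\bar\mu(s),\bar\mu(s+e_j)\}$.

**Lemma 3.** *For every non-negative function $g$ of $s$ and all real numbers $u_j$,*

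$$\mathrm{Ent}(g^2)\le C\sum_{j\in\mathcal C}n_j\sum_s\bar\mu_j(s)\{g(s+e_j)-g(s)\}^2, \tag{17}$$

$$\mathrm{Var}\Big(\sum_{j\in\mathcal C}u_js_j\Big)\ge c\sum_{j\in\mathcal C}n_ju_j^2. \tag{18}$$

*Proof.* We may assume that $\mathcal C$ is not empty.

*Step 1: representation by coins.* A polynomial with non-negative coefficients has only real zeros if and only if all minors of the Toeplitz matrix of its coefficients are non-negative (Aissen, Schoenberg, & Whitney, 1952). Keeping every $W_j$th coefficient amounts to passing to a submatrix. The generating polynomial of $\nu_j$ therefore inherits real zeros from that of the binomial distribution.

Hence $\nu_j$ is the distribution of a sum of $n_j/W_j$ independent coins $\zeta_l\in\{0,1\}$ with success probabilities $p_l\in(0,1)$. We write $l\in j$ for these coins and put $w_{lm}=w_{jm}$. We have $\prod_{l\in j}p_l(1-p_l)=\nu_j(0)\nu_j(n_j/W_j)\ge e^{-Cn_j}$. Taking logarithms, and using the inequality of arithmetic and geometric means, we obtain

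$$\sum_{l\in j}|\operatorname{logit}p_l|\le Cn_j,\qquad\sum_{l\in j}p_l(1-p_l)\ge cn_j. \tag{19}$$

Let $\varphi$ be the joint distribution of all $L$ coins after reweighting by $\prod_me^{-V_m(k_m(s))}$. By (15), $s$ has distribution $\bar\mu$ under $\varphi$. By (16), the conditional logit of coin $l$ given the other coins is within $C$ of $\operatorname{logit}p_l$. By Assumption 3, $L\le N_m/\varepsilon$ for every $m$.

*Step 2: covariances.* In this step the $p_l$ may be arbitrary. Condition on all coins outside a set $U$ of size $d$, and draw two independent copies $\zeta$ and $\zeta'$. Condition further on $\zeta+\zeta'$, and let $U'$ be the set on which the copies differ. The signs $\sigma_l=\zeta_l-\zeta_l'$, $l\in U'$, then have probabilities proportional to $e^{-\Psi(\sigma)}$, where

$$\Psi(\sigma)=\sum_m\{V_m(\bar k_m+Y_m/2)+V_m(\bar k_m-Y_m/2)-2V_m(\bar k_m)\},\qquad Y_m=\sum_{l\in U'}w_{lm}\sigma_l.$$

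Here $\bar k_m$ is the average of $k_m$ over the two copies, and $V_m$ is interpolated linearly. By (16), $0\le\Psi\le C\sum_mY_m^2/N_m$. Under uniform signs the mean of $\Psi$ is therefore at most $Kd/L$, for a constant $K=K(B,W,\varepsilon)>0$.

By Jensen's inequality, the density of $\sigma$ relative to uniform signs lies between $e^{-\Psi}$ and $\gamma_d=e^{Kd/L}$. For any vector $a$ we have $\mathrm{Var}(a\cdot\zeta)=\frac12E(\sum_{l\in U'}a_l\sigma_l)^2$, and $\Pr(l\in U')=2\mathrm{Var}(\zeta_l)$. The upper bound on the density gives

$$\mathrm{Var}(a\cdot\zeta)\le\gamma_d\sum_{l\in U}a_l^2\,\mathrm{Var}(\zeta_l). \tag{20}$$

Under uniform signs, the Paley–Zygmund inequality shows that $(\sum_{U'}a_l\sigma_l)^2\ge\frac12\sum_{U'}a_l^2$ with probability at least $1/12$. Markov's inequality shows that $\Psi>24K$ with probability at most $1/24$. The lower bound on the density therefore gives $\mathrm{Var}(a\cdot\zeta)\ge c\sum_la_l^2\mathrm{Var}(\zeta_l)$. Under $\varphi$, the bound on the conditional logits gives $\mathrm{Var}(\zeta_l)\ge cp_l(1-p_l)$. Together with (19), this proves (18).

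*Step 3: entropy.* We follow the method of entropic independence (Anari, Jain, Koehler, Pham, & Vuong, 2022; Chen & Eldan, 2022). Keep the coins outside $U$ fixed, and let $\Lambda^*$ be the Legendre transform of the cumulant generating function of the remaining coins.

At $y\in(0,1)^U$, the Hessian of $\Lambda^*$ is the inverse covariance matrix of the exponentially tilted distribution with mean $y$. Tilting changes only the $p_l$. By (20), this Hessian thus dominates the Hessian of

$$\gamma_d^{-1}\sum_{l\in U}\mathrm{KL}(\mathrm{Bernoulli}(y_l)\,\|\,\text{law of }\zeta_l).$$

Both functions vanish, with their gradients, at $y=E\zeta$, so $\Lambda^*$ dominates this function. For $F>0$ with mean one, the entropy inequality gives $\mathrm{Ent}(F)\ge\Lambda^*(E(F\zeta))$. Consequently

$$\sum_{l\in U}\mathrm{Ent}\{E(F\mid\zeta_l)\}\le\gamma_d\,\mathrm{Ent}(F). \tag{21}$$

Write $\mathrm{Ent}_l$ for entropy in coin $l$ given all other coins. Let $A_d$ be the least constant such that $\mathrm{Ent}(F)\le A_d\sum_{l\in U}E\,\mathrm{Ent}_l(F)$ for all $F$, all $U$ of size $d$ and all values of the other coins. Then $A_1=1$. For $d\ge2$, the chain rule and (21) give

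$$(d-\gamma_d)\,\mathrm{Ent}(F)\le\sum_{l\in U}E\,\mathrm{Ent}(F\mid\zeta_l)\le(d-1)A_{d-1}\sum_{l\in U}E\,\mathrm{Ent}_l(F).$$

Since $\gamma_d-1\le e^Kd/L$, we have $d-\gamma_d\ge(d-1)(1-2e^K/L)$. If $L\ge4e^K$, it follows that $A_L\le(1-2e^K/L)^{-L}\le C$.

If $L<4e^K$, then (16) shows that $\varphi$ is within a constant factor of a product distribution. The formula $\mathrm{Ent}(F)=\min_{a>0}E\{F\log(F/a)-F+a\}$ has a non-negative integrand. Passing to the product distribution therefore changes $\mathrm{Ent}(F)$ and each $E\,\mathrm{Ent}_l(F)$ by at most a constant factor (Holley & Stroock, 1987). By tensorization, $A_L\le C$ in this case too.

Finally, for $l\in j$, inequality (14) gives

$$E\,\mathrm{Ent}_l(g^2)\le(C+|\operatorname{logit}p_l|)\sum_{\zeta:\ \zeta_l=0}\min\{\varphi(\zeta),\varphi(\zeta+e_l)\}\{g(s+e_j)-g(s)\}^2.$$

The minima belonging to a given $s$ sum to at most $\bar\mu_j(s)$. Summing over $l$ and using (19) proves (17). ∎

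### A.3. The whole system

For $j\in\mathcal C$, let $\mathcal B_j$ be the family of sets $\mathbf b$ that consist of $w_{jm}$ balls from each pool $m$. Let $1_{\mathbf b}$ be the indicator vector of $\mathbf b$, and define

$$T_{j,\mathbf b}=\sum_{(\eta,s):\ \mathbf b\text{ green}}\bar\mu_j(s)\,\mu(\eta\mid s)\,\{f(\eta-1_{\mathbf b},s+e_j)-f(\eta,s)\}^2.$$

By (16), the weights in this sum satisfy

$$\bar\mu_j(s)\,\mu(\eta\mid s)\le C\min\{\mu(\eta,s),\ \mu(\eta-1_{\mathbf b},s+e_j)\}. \tag{22}$$

Put $g(s)=E(f^2\mid s)^{1/2}$. Applying Lemma 1 $w_{jm}$ times in each pool couples $\mu(\cdot\mid s)$ with $\mu(\cdot\mid s+e_j)$. In this coupling each green set $\mathbf b$ is turned red with conditional probability at most $C\prod_mN_m^{-w_{jm}}\le C/|\mathcal B_j|$. By Minkowski's inequality,

$$\sum_s\bar\mu_j(s)\{g(s+e_j)-g(s)\}^2\le\frac C{|\mathcal B_j|}\sum_{\mathbf b\in\mathcal B_j}T_{j,\mathbf b}.$$

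Since $\mathrm{Ent}(f^2)=E\,\mathrm{Ent}(f^2\mid s)+\mathrm{Ent}(g^2)$, Lemmas 2 and 3 now give

$$\mathrm{Ent}(f^2)\le C\mathcal M(f),\qquad\mathcal M(f)=\sum_m\sum_{x,y\in\mathcal P_m}\frac{n_xn_y}{N_m}D_{xy}+\sum_{j\in\mathcal C}\frac{n_j}{|\mathcal B_j|}\sum_{\mathbf b\in\mathcal B_j}T_{j,\mathbf b}. \tag{23}$$

### A.4. Comparing two graphs on one pool

The next lemma is a comparison in the spirit of Alon and Kozma (2020) and Hermon *et al.* (2026). The latter authors also use a random walk watched on a subset of the vertices. The extraction of fair coins in Step 1 is a familiar device from the theory of local limit theorems.

**Lemma 4.** *Let $\omega_{xy}$ and $\omega'_{xy}$ be non-negative weights on pairs of urns of one pool. If $\sum_{x,y}\omega'_{xy}(u_x-u_y)^2\le\sum_{x,y}\omega_{xy}(u_x-u_y)^2$ for all real vectors $u$, then $\sum_{x,y}\omega'_{xy}D_{xy}\le C\sum_{x,y}\omega_{xy}D_{xy}$.*

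*Proof.* We may symmetrize the weights and, by continuity, assume that all $\omega_{xy}>0$. Condition on $s$ and the other pools. Exchanges preserve the number of green balls, so the indicator of this number can be absorbed into $f$. We may thus assume that the colours are independent. The function $f$ still depends only on the urnings.

*Step 1: fair coins.* Single out two balls in each urn $x$, with colours $\chi_x$ and $\chi_x'$, and put $\pi_*=1/(1+e^B)$. Given all colours, declare the urns *active* independently, urn $x$ with probability $\pi_*^2/\Pr(\chi_x,\chi_x')\in[\pi_*^2,1]$. Here $\Pr(\chi_x,\chi_x')$ is the probability of the observed pair of colours.

Let $\mathcal F$ record the set $A$ of active urns and all colours except those of the two special balls in each active urn. Given $\mathcal F$, these $2|A|$ colours are independent fair coins. For $x,y\in A$, let $d_{xy}$ be the conditional mean square, given $\mathcal F$, of the change in $f$ when $\chi_x$ and $\chi_y$ are exchanged. Put $\rho=1-\pi_*^2$. Conditioning on all colours shows that, for any set $Z$ of urns,

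$$E(d_{xy};\,x,y\in A)\ge\pi_*^4D_{xy},\qquad E(d_{xy};\,x,y\in A,\ Z\cap A=\emptyset)\le\rho^{|Z|}D_{xy}. \tag{24}$$

*Step 2: a Euclidean representation.* Fix $\mathcal F$. For $x\in A$, arrange the values of $2^{-|A|}f$ in a matrix $F_x$. Its rows are indexed by the values of $(\chi_x,(\chi'_y)_{y\in A})$ and its columns by the values of $(\chi_y)_{y\in A\setminus\{x\}}$. The row index set $\{0,1\}\times\{0,1\}^A$ is the same for all $x$. Put $\Phi_x=(F_xF_x^{\mathsf T})^{1/2}$. We claim that, in the Frobenius norm,

$$\tfrac14d_{xy}\le\|\Phi_x-\Phi_y\|_{\mathrm F}^2\le2d_{xy}. \tag{25}$$

Let $x\ne y$. If the column coordinate $\chi_y$ of $F_x$ is identified with the column coordinate $\chi_x$ of $F_y$, then $\|F_x-F_y\|_{\mathrm F}^2=d_{xy}$. The upper bound now follows from the inequality $\|(XX^{\mathsf T})^{1/2}-(YY^{\mathsf T})^{1/2}\|_{\mathrm F}\le\sqrt2\|X-Y\|_{\mathrm F}$ of Araki and Yamagami (1981), which extends to rectangular matrices by padding with zeros.

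For the lower bound, let $\Sigma$ be the permutation matrix that exchanges the first row coordinate with $\chi_y'$. Since $f$ is symmetric in the balls of urn $y$, we have $(\mathrm{Id}-\Sigma)F_y=0$ and $\|(\mathrm{Id}-\Sigma)F_x\|_{\mathrm F}^2=d_{xy}$. The norm of $(\mathrm{Id}-\Sigma)X$ depends on $X$ only through $XX^{\mathsf T}$, so both identities also hold for $\Phi_y$ and $\Phi_x$. Hence $d_{xy}=\|(\mathrm{Id}-\Sigma)(\Phi_x-\Phi_y)\|_{\mathrm F}^2\le4\|\Phi_x-\Phi_y\|_{\mathrm F}^2$.

*Step 3: passing through inactive urns.* Put $\omega_x=\sum_y\omega_{xy}$ and consider the random walk with transition probabilities $\Pi_{xy}=\omega_{xy}/\omega_x$. Give a walk $\gamma=(x_0,\dots,x_\ell)$, $\ell\ge1$, the weight $\omega(\gamma)=\omega_{x_0}\prod_{\tau=1}^\ell\Pi_{x_{\tau-1}x_\tau}$, which is unchanged by reversal. Call $\gamma$ an *$A$-excursion* if its ends lie in $A$ and its interior vertices do not.

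If $A\ne\emptyset$, extend $\Phi$ to each inactive urn as its expected value at the first visit to $A$ of the walk started there. The extension is harmonic outside $A$, so

$$\sum_{x,y}\omega_{xy}\|\Phi_x-\Phi_y\|_{\mathrm F}^2=2\sum_{x\in A}\omega_x\Big\langle\Phi_x,\ \Phi_x-\sum_y\Pi_{xy}\Phi_y\Big\rangle=\sum_{A\text{-excursions}}\omega(\gamma)\|\Phi_{x_0}-\Phi_{x_\ell}\|_{\mathrm F}^2,$$

where the last equality uses reversal. Applying the hypothesis to each entry of $\Phi$ and using (25), we obtain

$$\sum_{x,y\in A}\omega'_{xy}d_{xy}\le8\sum_{A\text{-excursions}}\omega(\gamma)\,d_{x_0x_\ell}.$$

This is trivially true if $A=\emptyset$. Let $\Gamma$ be the set of walks whose ends are distinct and do not occur in the interior, and let $k(\gamma)$ be the number of distinct interior vertices. Taking expectations and using (24) gives

$$\sum_{x,y}\omega'_{xy}D_{xy}\le C\sum_{\gamma\in\Gamma}\omega(\gamma)\rho^{k(\gamma)}D_{x_0x_\ell}. \tag{26}$$

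*Step 4: summing over walks.* The identity $(a\,a')=(a\,b)(b\,a')(a\,b)$ for transpositions gives $D_{xx'}\le K_0(D_{xy}+D_{yx'})$ with $K_0=6e^{4B}$. After its loops are erased, a walk with $k(\gamma)=k$ has at most $k+1$ steps. Repeated bisection gives

$$D_{x_0x_\ell}\le K_0^{\lceil\log_2(k+1)\rceil}\sum_{\tau=1}^\ell D_{x_{\tau-1}x_\tau}.$$

The factor is polynomial in $k$, so its product with $\rho^k$ is at most $C(1-\sqrt\rho)^2\rho^{k/2}$. This is $C$ times the probability that $\gamma$ is an $A'$-excursion, where $A'$ contains each urn independently with probability $1-\sqrt\rho$. The right-hand side of (26) is therefore at most

$$C\,E\sum_{A'\text{-excursions}}\omega(\gamma)\sum_{\tau=1}^\ell D_{x_{\tau-1}x_\tau}.$$

Fix $A'$ and cut an excursion at a marked step $(x,y)$. The reversed first part and the second part are walks from $x$ and from $y$, stopped on reaching $A'$. The weight of the excursion is $\omega_{xy}$ times the product of their probabilities. Excursions with a marked step $(x,y)$ thus have total weight at most $\omega_{xy}$, which completes the proof. ∎

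### A.5. Returning to the moves of the algorithm

Suppose that $\beta\lambda>0$, since otherwise (13) is trivial. Call a vector $u$ *centred* if $\sum_{x\in\mathcal P_m}n_xu_x=0$ for every $m$. For a centred $u$ and a shift $z=\sum_ma_mz_m$, the pools contribute $\sum_m(\sum_{x\in\mathcal P_m}n_xu_x^2+N_ma_m^2)$ to $|u-z|^2$. The composite coordinates $z(j)=\sum_ma_mw_{jm}/W_j$ satisfy $\sum_{j\in\mathcal C}n_jz(j)^2\le\sum_mN_ma_m^2$, by Jensen's inequality and (6). Since $u_j^2\le2\{u_j-z(j)\}^2+2z(j)^2$, it follows that $|u|^2\le2|u-z|^2$. Thus

$$\lambda|u|^2\le2\,\mathcal I(u)\qquad\text{for centred }u. \tag{27}$$

Put $q_j=\sum_iq_{ij}$. Taking $u=e_j$ in (27) gives

$$n_j/q_j\le2W^2/\lambda,\qquad j\in\mathcal C. \tag{28}$$

If $j$ is a simple item of dimension $m$, an exchange of different colours between the urns $(i,m)$ and $j$ changes $r$ by $\pm v_{ij}$. Since it changes probabilities by a bounded factor,

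$$D_{(i,m),j}\le C\mathcal G_{ij}. \tag{29}$$

If $j$ is composite and $i$ is any learner, Assumption 2 allows us to choose $\mathbf a\in\mathcal B_j$ inside the urns of learner $i$. The move in $T_{j,\mathbf a}$ changes $r$ by $-v_{ij}$, so (22) gives $T_{j,\mathbf a}\le C\mathcal G_{ij}$.

For any $\mathbf b\in\mathcal B_j$, pair the balls of $\mathbf b\setminus\mathbf a$ with those of $\mathbf a\setminus\mathbf b$ within each pool. The move for $\mathbf b$ is obtained by exchanging the colours in these pairs, making the move for $\mathbf a$, and exchanging again. There are at most $2W$ exchanges, and each is a bijection that changes probabilities by a bounded factor. By (22) and the Cauchy–Schwarz inequality, $T_{j,\mathbf b}$ is at most $C$ times the sum of $T_{j,\mathbf a}$ and the terms $D_{ab}$ of the pairs. Averaging over $\mathbf b$ gives

$$\frac1{|\mathcal B_j|}\sum_{\mathbf b}T_{j,\mathbf b}\le C\mathcal G_{ij}+C\sum_{m:\ w_{jm}>0}\ \sum_{y\in\mathcal P_m}\frac{n_y}{N_m}D_{(i,m),y}.$$

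Now average over $i$ with weights $q_{ij}/q_j$ and use (28):

$$\mathcal M(f)\le\frac C\lambda\sum_i\sum_{j\in\mathcal C}q_{ij}\mathcal G_{ij}+C\sum_m\sum_{x,y\in\mathcal P_m}\frac{\tilde n_xn_y}{N_m}D_{xy}. \tag{30}$$

Here $\tilde n_{im}=n_{im}+\sum_{j\in\mathcal C_m}n_jq_{ij}/q_j$, and $\tilde n_j=n_j$ for simple items. By (6), $\sum_{x\in\mathcal P_m}\tilde n_x\le(1+W)N_m$.

We claim that, for every real vector $u$ on $\mathcal P_m$,

$$\sum_{x,y\in\mathcal P_m}\frac{\tilde n_xn_y}{N_m}(u_x-u_y)^2\le\frac C{\beta\lambda}\mathcal L_m(u),\qquad\mathcal L_m(u)=\sum_i\ \sum_{j\text{ simple},\ w_{jm}=1}q_{ij}(u_{im}-u_j)^2. \tag{31}$$

We may assume that $\sum_{x\in\mathcal P_m}n_xu_x=0$. For $j\in\mathcal C_m$ put $\bar u_j=\sum_iq_{ij}u_{im}/q_j$ and $Q_j=\sum_iq_{ij}(u_{im}-\bar u_j)^2$. The left-hand side of (31) is at most

$$(2+W)\sum_{x\in\mathcal P_m}n_xu_x^2+\sum_{j\in\mathcal C_m}n_j\bar u_j^2+\sum_{j\in\mathcal C_m}\frac{n_j}{q_j}Q_j. \tag{32}$$

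By (8), $\sum_{j\in\mathcal C_m}Q_j\le\mathcal L_m(u)/\beta$. Together with (28), this bounds the last term of (32) as required.

For the first two terms, extend $u$ by $u_j=w_{jm}\bar u_j/W_j$ for $j\in\mathcal C_m$ and by zero on all remaining urns. The extension is centred, and

$$\mathcal I(u)=\mathcal L_m(u)+\sum_{j\in\mathcal C_m}w_{jm}^2Q_j\le C\mathcal L_m(u)/\beta.$$

The first two terms of (32) are at most $C|u|^2$, so (27) completes the proof of (31).

By Lemma 4 we may replace $(u_x-u_y)^2$ by $D_{xy}$ on both sides of (31). Combining the result with (29), (30) and (12) gives $\beta\lambda\mathcal M(f)\le C\mathcal E(f)$. With (23), this proves (13).

### A.6. One response and one change of the parameters

The passage from (13) to discrete time is of the kind studied by Miclo (1997). Binomial coefficients are log-concave, so $h(r+v_{ij})h(r-v_{ij})\le h(r)^2$. For at least one of the two responses, (4) is therefore at most $1/2$. Hence $P(r,r)\ge c$.

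If the urnings have density $g$ relative to $\mu$, then by (5) they have density $Pg$ after one response. Under any distribution $\mathrm{Ent}(g)\ge\mathrm{Var}(\sqrt g)$, because for $Eg=1$ Jensen's inequality gives $\mathrm{Ent}(g)\ge-2\log E\sqrt g\ge1-(E\sqrt g)^2$. Therefore

$$\begin{aligned}\mathrm{Ent}(g)-\mathrm{Ent}(Pg)&=\sum_r\mu(r)\,\mathrm{Ent}_{P(r,\cdot)}(g)\\&\ge\sum_r\mu(r)P(r,r)\sum_{r'}P(r,r')\big\{\sqrt{g(r')}-\sqrt{g(r)}\big\}^2\ge c\,\mathcal E(\sqrt g).\end{aligned}$$

By (13),

$$\mathrm{Ent}(Pg)\le e^{-c\beta\lambda}\,\mathrm{Ent}(g). \tag{33}$$

Next take $F=u\cdot r$ and $f=e^{F/2}$. The inequality $(e^{a/2}-e^{b/2})^2\le(e^a+e^b)(a-b)^2$ and (22) give

$$D_{xy}\le C(u_x^2+u_y^2)Ee^F,\qquad T_{j,\mathbf b}\le C\Big(u_j^2+\sum_{b\in\mathbf b}u_b^2\Big)Ee^F,$$

where $u_b$ is the coordinate of the urn containing $b$. Since $\sum_{j\in\mathcal C}n_jw_{jm}\le WN_m$, inequality (23) yields $\mathrm{Ent}(e^F)\le C_1|u|^2Ee^F$ with $C_1=C_1(B,W,\varepsilon)$. Applied to $au$, $a>0$, this says that $a^{-1}\log Ee^{aF}$ has derivative at most $C_1|u|^2$. Integrating over $a\in(0,1]$ (Herbst's argument) gives

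$$\log Ee^{F-EF}\le C_1|u|^2,\qquad\text{and hence}\qquad\mathrm{Var}(F)\le2C_1|u|^2. \tag{34}$$

Let $Q$ be a distribution on $\Omega$ and put $H=\mathrm{KL}(Q\|\mu_\vartheta)$. Applying the entropy inequality to $aF$ and optimizing over $a>0$ gives $E_QF-EF\le2\sqrt{C_1H}\,|u|$. By (3),

$$\mathrm{KL}(Q\|\mu_{\vartheta+u})=H-(E_QF-EF)+\log Ee^{F-EF}.$$

Using the last bound with $-u$ in place of $u$, together with (34), we obtain

$$\mathrm{KL}(Q\|\mu_{\vartheta+u})\le\big(\sqrt H+\sqrt{C_1}\,|u|\big)^2. \tag{35}$$

Shifts do not change $\mu_{\vartheta+u}$, so $|u|$ may be replaced by $\|u\|$. Apply (35) with $\vartheta=\vartheta_{t-1}$ and $u=\vartheta_t-\vartheta_{t-1}$, and then (33) with $\vartheta=\vartheta_t$. This gives

$$\sqrt{H_t}\le e^{-c\beta\lambda}\big(\sqrt{H_{t-1}}+C\|\vartheta_t-\vartheta_{t-1}\|\big).$$

Iterating this inequality proves (9). ∎

## Appendix B: Proof of Theorem 2

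As $z$ ranges over the shifts, the distributions $\nu_{\vartheta_t+z}$ form an exponential family with the $M$ totals as sufficient statistics. The support of the totals contains $\prod_m\{0,\dots,N_m\}$, and $0<r_{+m}<N_m$ by (6). The prescribed totals therefore lie in the interior of the convex hull of the support, and exactly one member $\nu=\nu_{\vartheta_t^\circ}$ has them as its mean.

Since $\mu_{\vartheta_t}=\nu(\cdot\mid\Omega)$, we have

$$\mathrm{KL}(\text{law of }R_t\,\|\,\nu)=H_t-\log\nu(\Omega).$$

The divergence from a product distribution is at least the sum of the marginal divergences. It remains to show that $-\log\nu(\Omega)\le CM\log N$.

Let $\rho_m$ be the distribution of the number of green balls in pool $m$ under $\nu$. By Jensen's inequality,

$$-\log\nu(\Omega)=-\log E_\nu\prod_m\rho_m(k_m(s))\le\sum_mE_\nu\{-\log\rho_m(k_m(s))\}. \tag{36}$$

By the choice of $\nu$, the mean of $\rho_m$ is $E_\nu k_m(s)$. A sum of independent Bernoulli variables has a mode at the floor or the ceiling of its mean (Darroch, 1964). Such a mode $k_m^*$ of $\rho_m$ lies in $[\varepsilon N_m,(1-\varepsilon)N_m]$, because the mean is an average of integers in this interval. Moreover, $\rho_m(k_m^*)\ge1/(N_m+1)$.

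The function $-\log\rho_m$ differs from $V_m$, computed at $\vartheta_t$, by an affine function. Summing the second differences in (16) from the mode gives, for $k$ in the same interval,

$$-\log\rho_m(k)\le\log(N_m+1)+C(k-k_m^*)^2/N_m.$$

Under $\nu$ the $s_j$ are independent, and each is a sum of $n_j/W_j$ independent coins, as in the proof of Lemma 3. Hence

$$E_\nu\{k_m(s)-k_m^*\}^2\le1+\sum_{j\in\mathcal C}w_{jm}^2n_j/W_j\le1+WN_m.$$

Each term on the right of (36) is thus at most $\log(N_m+1)+C$, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

The spectral gap is the minimum of $\mathcal E(F)/\mathrm{Var}(F)$ over non-constant $F$. Its lower bound follows from (13) by taking $f=1+aF$ and letting $a\to0$.

For the other statements, let $u$ attain the minimum in (7). After adding a shift we may assume that $u$ is centred. Put $F=u\cdot r-E(u\cdot r)$. By (5),

$$\mathcal E(F)\le\kappa\,\mathcal I(u)=\kappa\lambda. \tag{37}$$

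We show that $\mathrm{Var}(F)\ge c$. Take a maximal matching of the balls within each pool. Condition on $s$, on the unmatched balls, and on the number of green balls in each pair. The pairs with two different colours then have independent orientations, with logits in $[-2B,2B]$. Therefore

$$\mathrm{Var}(F)\ge c\sum_{\text{pairs }\{a,b\}}\Pr(\eta_a\ne\eta_b)(u_a-u_b)^2.$$

The average of $\Pr(\eta_a\ne\eta_b)$ over all pairs of balls in a pool is at least $2\varepsilon^2$. Any pair can be moved to any other by at most two exchanges, so each of these probabilities is at least $c$. For a uniformly random maximal matching of pool $m$, the expected sum of $(u_a-u_b)^2$ is $2\lfloor N_m/2\rfloor(N_m-1)^{-1}\sum_bu_b^2\ge\sum_bu_b^2$, because $u$ is centred. Hence

$$\mathrm{Var}(F)\ge c\sum_m\sum_{x\in\mathcal P_m}n_xu_x^2. \tag{38}$$

Write $F=F_1+F_2$, where $F_1$ involves the pools and $F_2$ the composite items. By (34) and (38), $\mathrm{Var}(F_1)\le C\,\mathrm{Var}(F)$, and so $\mathrm{Var}(F_2)\le C\,\mathrm{Var}(F)$ as well. By (18), $\mathrm{Var}(F_2)\ge c\sum_{j\in\mathcal C}n_ju_j^2$. Together with (38), this gives $\mathrm{Var}(F)\ge c|u|^2\ge c$. With (37), it proves part (a).

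For part (b), let $g_t$ be the density of $R_t$ relative to $\mu_{\vartheta_t}$. Then $g_0=1$ and, by (5),

$$g_t=P_{\vartheta_t}\big(g_{t-1}\,\mu_{\vartheta_{t-1}}/\mu_{\vartheta_t}\big).$$

For fixed $t$ and $\xi\to0$ we have $\mu_{\vartheta_{t-1}}/\mu_{\vartheta_t}=1-\xi F+O(\xi^2)$ and $P_{\vartheta_t}=P+O(\xi)$, while $P_{\vartheta_t}1=1$. By induction,

$$g_t=1-\xi\sum_{\tau=1}^tP^\tau F+O(\xi^2),\qquad H_t=\frac{\xi^2}2E\Big(\sum_{\tau=1}^tP^\tau F\Big)^2+O(\xi^3).$$

The matrix $P$ is self-adjoint with respect to $\mu$, and $1-a^\tau\le\tau(1-a)$ for $a\in[-1,1]$. If $\kappa\lambda\tau\le c$ for a sufficiently small $c$, then (37) gives

$$E(F\,P^\tau F)\ge\mathrm{Var}(F)-\tau\mathcal E(F)\ge\tfrac12\mathrm{Var}(F).$$

By the Cauchy–Schwarz inequality, $E(\sum_{\tau=1}^tP^\tau F)^2\ge t^2\,\mathrm{Var}(F)/4\ge ct^2$ whenever $\kappa\lambda t\le c$, which completes the proof. ∎
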